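# Dimensional Collapse of Hard Constraints in Gaussian Kernel Regression with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard constraint imposed on a whole region acts on a kernel machine through a reaction that may be spread over a continuum. It is shown that noise in the labels can collapse this reaction to very few points. The setting is ridge regression with the Gaussian kernel in $\mathbb R^d$, from $m$ examples with Gaussian label noise, under any strictly feasible system of convex constraints on the values and derivatives of the tasks over a compact set. The inputs must fill, at a polylogarithmic resolution, an open set that contains a translate of the constrained set. If the parameters of the problem are polynomially bounded in $m$, then with high probability the exact solution touches the constraints at only $O(\log^d m)$ points and is a finite kernel expansion. The constraints need no regularity, and the examples need not surround or even meet the constrained set. It follows that, when the constraints are imposed only at $N$ random unsupervised points, a new point violates them with probability $O(\log^d m/N)$, for $N$ polynomial in $m$. The bound on the contact points is extended to smooth nonconvex rules inside the input domain, when the target satisfies them together with a constraint qualification. Case studies show that the order $\log^d m$ is attained, and that the collapse can fail when the constrained set is as wide as the input domain.

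## 1 Introduction

Prior knowledge about a learning task usually concerns every point of a region. A density is nonnegative, a response grows with the dose, a cost is convex, and membership in two classes implies membership in a third. Table 1 lists some rules of this kind. Rows *i* and *ii* bound the values of one task. Row *iii* translates an implication into the convex fragment of Łukasiewicz logic [8]. Rows *iv* and *v* involve derivatives. Row *vi* translates the same implication by the product T-norm, with a tolerance $\theta>0$, and is the only one that is not convex.

**Table 1** Some hard constraints, each required at every point $x$ of a region.

| | description | real-valued form |
|---|---|---|
| *i* | nonnegativity | $f(x)\ge 0$ |
| *ii* | the region belongs to the positive class | $f(x)\ge 1$ |
| *iii* | implication, Łukasiewicz form | $f_1(x)+f_2(x)-1\le f_3(x)$ |
| *iv* | monotonicity | $\partial_1 f(x)\ge 0$ |
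| *v* | convexity | $\nabla^2 f(x)\succeq 0$ |
| *vi* | implication, product form | $f_1(x)f_2(x)(1-f_3(x))\le\theta$ |

Gnecco, Gori, Melacci, and Sanguineti [10] represent the solution of a constrained learning problem as the convolution of a kernel with the *reactions* of the constraints. They call *support constraints* those whose reaction does not vanish. This representation becomes a kernel machine when the reactions depend on finitely many parameters. They obtain such a dimensional collapse for supervised examples, for softened box constraints, and for hard linear equalities. They mention the hard inequality $f\ge0$ without resolving it, and they close by pointing to the use of unsupervised data. Two questions follow. How many support constraints does a hard inequality on a continuum have? How many unsupervised points are needed to enforce it?

Later work obtains finite expansions by changing the problem. Aubin-Frankowski and Szabó [1, 2] tighten shape constraints into finitely many cone constraints, and prove a representer theorem for the tightened problem. Marteau-Ferey, Bach, and Rudi [16] use a different model, which is nonnegative by construction. Finite-dimensional approximation is analyzed in [11], sampled constraints in [5], and removable logical constraints in [9]. In one variable, analytic constraints can be treated by the identity theorem, as in Smith's argument for the Gaussian channel [19]. In several variables an analytic function can vanish on a hypersurface, and we know of no published bound on the number of support constraints of the exact solution.

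The closest phenomenon is the self-regularization of the nonparametric maximum likelihood estimator of a Gaussian mixture. It was found by Polyanskiy and Wu [18] on the line, and extended to all dimensions by Han, Shen, and Wu [12]. There one counts critical points of a finite sum of Gaussians. Here the solution is not known beforehand to be a finite sum, and the constraints need not be differentiable in $x$.

The aim of this paper is to answer both questions for the Gaussian kernel and the quadratic loss, under the assumptions on noise, feasibility, and geometry listed in Section 2. For convex constraints the worst-case number of support constraints has order $\log^d m$. By comparison, the number of support vectors of a classifier trained on noisy data typically grows linearly in $m$ [20].

The proof studies the derivatives of the solution with respect to the labels, which are annihilated by every active constraint. We construct changes of the labels that the constraints hardly notice, and that add to the solution an almost arbitrary homogeneous polynomial of degree about $\log m$, multiplied by the kernel. Only $O(\log^d m)$ independent constraints can annihilate all these functions.

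Several ingredients are known. Derivatives of projections were studied by Haraux [13]. Gaussian noise was used to control the dimension of the face reached by a projection by Tsirelson [22] and, through Stein's identity, by Meyer and Woodroofe [17]. Their noise is isotropic, whereas label noise has finite rank and very rapidly decaying variances in the function space. We also use norming sets [14] and the Bombieri norm [3].

The paper is organized as follows. Section 2 gives the finite representer theorems. Section 3 applies them to unsupervised data. Section 4 contains case studies, two of which show that the results are sharp. Section 5 is a discussion. Three appendices contain the technical proofs.

## 2 Learning from Hard Constraints and Its Finite Representer Theorems

Let $g(x):=e^{-|x|^2/2}$, and let $\mathscr H$ be the reproducing kernel Hilbert space of $g(x-x')$ on $\mathbb R^d$. Other Gaussian kernels reduce to this one by a linear change of variables. The functions $x^\alpha g/\sqrt{\alpha!}$ form an orthonormal basis of $\mathscr H$ [21]. An agent with $n$ tasks is an element of $\mathscr F:=\mathscr H^n$.

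Given examples $(x_\kappa,y_\kappa)\in\mathbb R^d\times\mathbb R^n$, $\kappa=1,\dots,m$, and $\gamma>0$, put $Ef:=(f(x_\kappa))_\kappa$ and

$$\mathscr L_y(f):=\|f\|^2+\gamma^{-1}|y-Ef|^2. \tag{1}$$

The Gram matrix $G:=EE^*$ has norm at most $m$. The unconstrained minimizer of (1) is $\hat f_y=E^*(\gamma I+G)^{-1}y$. With the inner product $\langle f,\eta\rangle_\gamma:=\langle f,\eta\rangle+\gamma^{-1}Ef\cdot E\eta$, one has

$$\mathscr L_y(f)=\|f-\hat f_y\|_\gamma^2+\mathscr L_y(\hat f_y). \tag{2}$$

The constraints act on a compact set $\mathscr X\subset\mathbb R^d$ and involve derivatives up to a fixed order $r\ge0$. We write

$$jf(x):=\big(\partial^\nu f(x)/\nu!\big)_{|\nu|\le r}\in\mathbb R^J,\qquad J:=n\binom{d+r}{r},\qquad |f|_{\mathscr X}:=\max_{x\in\mathscr X}|jf(x)|.$$

The letter $C$ denotes constants that may change from line to line.

### 2.1 Convex Constraints

A *constraint system* is any closed set $\mathscr C$ of triples $c=(x,u,b)$, with $x\in\mathscr X$, $u$ a unit vector of $\mathbb R^J$, and $b\in\mathbb R$. The agent $f$ is *feasible* if

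$$\forall (x,u,b)\in\mathscr C:\quad u\cdot jf(x)\ge b. \tag{3}$$

Every requirement $jf(x)\in K_x$, with arbitrary closed convex sets $K_x$, has this form. Indeed, one lists the half-spaces that contain $K_x$ and takes the closure, which does not change the feasible set.

A constraint is *active* if equality holds in (3), and then $x$ is a *contact point*. We denote by $g_c\in\mathscr F$ the element with $\langle g_c,f\rangle=u\cdot jf(x)$. It is a combination of derivatives of the kernel centered at $x$, and equals $u\,g(\cdot-x)$ when $r=0$.

We make three assumptions.

- **(A1)** There are $f_*\in\mathscr F$ and $\delta>0$ with $u\cdot jf_*(x)\ge b+\delta$ for all $(x,u,b)\in\mathscr C$.
- **(A2)** $y=\bar y+\xi$, where $\xi$ has independent $N(0,\sigma^2)$ coordinates and $\sigma>0$. The inputs, the constraints, and the arbitrary vector $\bar y$ do not depend on $\xi$.
- **(A3)** $\Omega$ is a bounded open set that contains $z_0+\rho\mathscr X$, for some $z_0\in\mathbb R^d$ and $\rho\ge1$.

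The inputs may lie anywhere. They enter the result through their fill distance in $\Omega$, and the remaining data enter through a single number $B$:

$$h:=\sup_{x\in\Omega}\min_\kappa|x-x_\kappa|,\qquad B:=2+\frac{\gamma+m}{\sigma\delta}\big(\mathbb E\,\mathscr L_y(f_*)^2\big)^{1/2}.$$

By (2), the minimizer $f^o=f^o_y$ of (1) under (3) is the projection of $\hat f_y$ onto a nonempty closed convex set. It therefore exists and is unique.

**Theorem 1.** (FINITE REPRESENTER THEOREM FOR HARD CONVEX CONSTRAINTS). *Assume (A1)–(A3). There is a constant $C$, depending only on $\mathscr X,\Omega,n,r$, with the following property. If $0<\varepsilon<1$ and $h\le 1/(C\log^2(B/\varepsilon))$, then with probability at least $1-\varepsilon$ the following hold, with $S:=C\log^d(B/\varepsilon)$.*

*(i) The solution $f^o$ has at most $S$ contact points.*

*(ii) There are $s\le S$ active constraints $c_1,\dots,c_s$ and numbers $\lambda_i>0$ such that*

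$$f^o=\sum_{\kappa=1}^m\frac{y_\kappa-f^o(x_\kappa)}{\gamma}\,g(\cdot-x_\kappa)+\sum_{i=1}^s\lambda_i\,g_{c_i}. \tag{4}$$

*(iii) The solution does not change if all the constraints other than $c_1,\dots,c_s$ are removed.*

*Proof.* Since $\Omega$ is open, we may increase $\rho$ slightly and assume $\rho>1$. We move the origin to the fixed point of $x\mapsto z_0+\rho x$, so that $\rho\mathscr X\subset\Omega$.

*Step 1: the size of the reaction.* Put $\omega_y:=f^o_y-\hat f_y$. The projection is characterized by

$$\langle\omega_y,f-f_y^o\rangle_\gamma\ge0\quad\text{for every feasible } f. \tag{5}$$

If $|\eta|_{\mathscr X}\le1$, both functions $f_*\pm\delta\eta$ are feasible. Since $\omega_y+(f_*-f_y^o)=f_*-\hat f_y$, we get

$$\delta|\langle\omega_y,\eta\rangle_\gamma|\le\langle\omega_y,f_*-f^o_y\rangle_\gamma\le\tfrac14\|f_*-\hat f_y\|_\gamma^2.$$

By (2) and homogeneity,

$$|\langle\omega_y,\eta\rangle_\gamma|\le\delta^{-1}\mathscr L_y(f_*)\,|\eta|_{\mathscr X}\qquad\forall\eta\in\mathscr F. \tag{6}$$

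*Step 2: derivatives with respect to the labels.* The map $y\mapsto f_y^o$ is Lipschitz from $\mathbb R^{nm}$ to a Hilbert space. By Rademacher's theorem for such maps [4, Chapter 6], it is differentiable in norm at almost every $y$. At such a point, let $\mathscr T_y\subset\mathscr F$ be the range of its derivative.

If $c=(x,u,b)$ is active for $f^o_y$, the nonnegative function $y'\mapsto\langle g_c,f^o_{y'}\rangle-b$ vanishes at $y$. Its derivative there is zero. Hence

$$g_c\perp\mathscr T_y\quad\text{for every active constraint } c. \tag{7}$$

Fix $a\in\mathbb R^{nm}$, and put $\psi:=E^*a$ and $v:=(\gamma I+G)a$. Then $\hat f_{y+tv}=\hat f_y+t\psi$. Denoting by a dot the derivative in the direction $v$, we have $\psi+\dot\omega=\dot f^o\in\mathscr T_y$.

Adding the inequalities (5) for two label vectors gives $\langle\omega_{y'}-\omega_y,f^o_{y'}-f^o_y\rangle_\gamma\le0$. Taking $y'=y+tv$ and letting $t\to0$, we obtain

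$$\operatorname{dist}(\psi,\mathscr T_y)^2\le\|\dot\omega\|_\gamma^2\le-\langle\dot\omega,\psi\rangle_\gamma=-\partial_v\zeta(y),\qquad \zeta(y):=\langle\omega_y,\psi\rangle_\gamma .$$

The function $\zeta$ is Lipschitz, so Gaussian integration by parts gives $\mathbb E\,\partial_v\zeta=\sigma^{-2}\mathbb E[\zeta\,v\cdot\xi]$. We apply the Cauchy–Schwarz inequality, (6), and $|v|\le(\gamma+m)|a|_1$, where $|\cdot|_1$ is the $\ell^1$ norm. The result is

$$\mathbb E\operatorname{dist}(\psi,\mathscr T_y)^2\le B\,|a|_1\,|\psi|_{\mathscr X}. \tag{8}$$

*Step 3: counting.* Let $p:=\lceil C_1\log(B/\varepsilon)\rceil$, with $C_1$ large. The assumption on $h$ allows us to apply Lemma 1 of Appendix 1 in each degree $q$ with $|q-p|\le2r$. For each element $Pg$ of an orthonormal basis of $\{Pg: P\text{ homogeneous of degree }q\}$, it provides a function $\psi=\sum_\kappa a_\kappa g(\cdot-x_\kappa)$ with

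$$\|\psi-Pg\|\le e^{-q},\qquad |a|_1|\psi|_{\mathscr X}\le\rho^{-q/2}.$$

We use (8) for each $\psi\mathbf e$, where $\mathbf e$ is a coordinate vector of $\mathbb R^n$. There are at most $Cp^d$ such functions. By Markov's inequality, all of them lie within $\rho^{-p/8}$ of $\mathscr T_y$, except with probability $Cp^dB\rho^{-p/4}\le\varepsilon$.

On this event, expansion in the orthonormal basis gives

$$\operatorname{dist}(x^\alpha g\,\mathbf e,\mathscr T_y)\le Cp^d\big(\rho^{-p/8}+e^{-p}\big)\sqrt{\alpha!}\qquad\text{whenever }\big||\alpha|-p\big|\le2r.$$

For large $C_1$, Lemma 2 of Appendix 2 applies, and $\mathscr X$ lies in the ball of radius $\sqrt p$. By (7), the active $g_c$ span a space of dimension at most $J\binom{p+d-1}{d}\le S$. Constraints at distinct points are linearly independent, by Hermite interpolation. This proves (i).

*Step 4: the expansion.* Let $\mathscr C_0$ be the set of active constraints. The constraints with slack at most $1$ form a compact set. Thus, if $\langle g_c,\eta\rangle>0$ on $\mathscr C_0$, then $f^o+t\eta$ is feasible for small $t>0$, and $\langle\omega_y,\eta\rangle_\gamma\ge0$. Adding a small multiple of $f_*-f^o$ extends the last inequality to the case $\langle g_c,\eta\rangle\ge0$ on $\mathscr C_0$. Moreover,

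$$\langle\omega_y,\eta\rangle_\gamma=\big\langle f^o-\gamma^{-1}E^*(y-Ef^o),\ \eta\big\rangle .$$

By the bipolar theorem, $f^o-\gamma^{-1}E^*(y-Ef^o)$ belongs to the closure of the convex cone generated by $\{g_c:c\in\mathscr C_0\}$. These generators form a compact subset of a space of dimension at most $S$, and satisfy $\langle g_c,f_*-f^o\rangle\ge\delta$. The cone is therefore closed, and Carathéodory's theorem gives (ii).

Finally, (4) implies (5) for every $f$ that satisfies $c_1,\dots,c_s$. This proves (iii). □

The constraints influence the bound only through $f_*$ and $\delta$, and only logarithmically. In particular, the same bound holds for each fixed subsystem of $\mathscr C$. Assumption (A3) compares the sizes of the two regions. Their relative position affects only the constant, so the theorem also covers rules imposed where there are no examples.

### 2.2 Nonconvex Constraints

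We now consider finitely many rules of the form

$$\forall x\in\mathscr X_i:\quad\phi_i(x,jf(x))\ge0, \tag{9}$$

where the sets $\mathscr X_i\subset\mathscr X$ are compact and $\phi_i\in\mathscr C^2(\mathbb R^d\times\mathbb R^J)$. A pair $(i,x)$ is active if equality holds in (9). We write $\nabla_2\phi_i$ for the gradient in the second argument.

**Theorem 2.** (FINITE REPRESENTER THEOREM FOR SMOOTH RULES SATISFIED BY THE TARGET). *Fix $\gamma,\sigma>0$. Let the inputs be independent samples from a compactly supported distribution whose density is bounded away from zero on an open set containing $\mathscr X$. Let (A2) hold conditionally on the inputs, with $\bar y=Ef^\dagger$ for a fixed $f^\dagger\in\mathscr F$ that satisfies (9). Suppose that some $\eta_0\in\mathscr F$ satisfies*

$$\nabla_2\phi_i(x,jf^\dagger(x))\cdot j\eta_0(x)>0$$

*at every active pair of $f^\dagger$.*

*Then, with probability tending to $1$ as $m\to\infty$, the functional (1) has a unique global minimizer $f^o$ under (9), and $f^o$ has at most $C\log^dm$ contact points. It has the form (4) with $s\le C\log^dm$, where the $c_i$ are linearizations of (9) at active pairs. The constant $C$ does not depend on $m$.*

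*Proof.* For large $m$ the curvature of the constraints can be absorbed in Step 2 above. The details are in Appendix 3. □

The target may lie on the boundary of the rules along a continuum. For row *vi* of Table 1, the gradient $\nabla_2\phi$ does not vanish where $\phi=0$. Any sufficiently close uniform approximation of $\nabla_2\phi(x,f^\dagger(x))$ then serves as $\eta_0$.

## 3 Support Constraints and Unsupervised Data

In the terminology of [10], the constraints $c_1,\dots,c_s$ in (4) are support constraints, and their reactions are point masses and derivatives of point masses. In practice a rule is often enforced only on a set of unsupervised points. Because Theorem 1 holds for subsystems, it also measures how well this works.

Let $w_1,\dots,w_{N+1}$ be independent samples from an arbitrary probability distribution on $\mathscr X$, independent of the labels. Let $f^N$ minimize (1) under those constraints of $\mathscr C$ that are located at $w_1,\dots,w_N$.

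**Theorem 3.** (GENERALIZATION OF SAMPLED CONSTRAINTS). *Under the assumptions of Theorem 1, including the condition on $h$, for every $N$,*

$$\mathbb P\big(f^N\text{ violates a constraint located at }w_{N+1}\big)\le\frac{C\log^d(B/\varepsilon)}{N+1}+\varepsilon .$$

*Proof.* We use the leave-one-out argument familiar from support vector machines [23] and scenario optimization [7]. Let $f$ be the solution for all $N+1$ points, and $f^{(i)}$ the solution without $w_i$.

If $w_i$ is not a contact point of $f$, then $f$ is a local, hence the global, minimizer of the problem without $w_i$. Thus $f^{(i)}$ can violate a constraint at $w_i$ only if $w_i$ is a contact point of $f$ and differs from all the other sample points.

Conditionally on the sample, Theorem 1 shows that at most $S$ indices $i$ have this property, except with probability $\varepsilon$. Their expected number is therefore at most $S+(N+1)\varepsilon$. By exchangeability, this expectation is $N+1$ times the required probability. □

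Every violation is counted, however small. Such a bound does not follow from a Vapnik–Chervonenkis dimension, since every ball of $\mathscr H$ centered at the origin shatters every finite set.

## 4 Case Studies

### 4.1 Shape Constraints and Logic Rules with Random Inputs

Polynomials multiplied by $g$ are dense in $\mathscr C^r$ on every ball. Hence (A1) holds as soon as some smooth function satisfies the constraints with a margin. For each of the rows *i*–*v* of Table 1, a constant, linear, or quadratic function does so.

Suppose that the inputs are independent and identically distributed, with density bounded away from zero on an open set that contains a translate of $\mathscr X$. For Gaussian inputs this holds for every compact $\mathscr X$. Choose $\Omega$ relatively compact in that open set. A covering by small balls and a union bound give $h\le\log^{-3}m$ with probability at least $1-1/m$, for large $m$.

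Keep the constraints fixed, and let $\gamma^{\pm1}$, $\sigma^{\pm1}$, and $|\bar y|$ be bounded by a power of $m$. Then $\log B=O(\log m)$. Theorem 1 shows that, with probability at least $1-2/m$, the exact nonnegative, monotone, convex, or logically constrained solution is an expansion with $m+O(\log^dm)$ terms. The rule need not be true for the distribution of the data.

Conditionally on such inputs, Theorem 3 with $\varepsilon=1/(N+1)$ gives a violation probability $O(\log^d m/N)$ whenever $N$ is polynomial in $m$.

### 4.2 Constraints on a Grid

The next example shows that the order in Theorem 1 cannot be lowered.

**Proposition 1.** *Let $n=1$, $r=0$, $\gamma=\sigma=1$, $\bar y=0$, and $\mathscr X=[0,1]^d$. For any $m\ge2$ inputs in a fixed bounded set, there is a constraint system satisfying (A1), with $B\le m^C$, for which (4) requires at least $\log^dm$ constraints with probability at least $3/4$.*

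*Proof.* Let $p:=\lceil\log m\rceil$ and $W:=\{0,1/p,\dots,1\}^d$. In one variable, the function

$$\chi_i(t):=\frac{g(t)}{g(i/p)}\prod_{0\le l\le p,\ l\ne i}\frac{e^{t/p}-e^{l/p^2}}{e^{i/p^2}-e^{l/p^2}}$$

is a combination of the $g(t-l/p)$. It equals $1$ at $i/p$ and $0$ at the other nodes. On a bounded interval, $|\chi_i|\le(Cp)^p/(i!(p-i)!)\le C^p$. Tensor products give cardinal functions $\chi_w$, $w\in W$, in the span of the kernels centered on $W$, with $|\chi_w(x_\kappa)|\le C_0^p$.

Put $L:=3mC_0^p$, and define $f_0$ by $\langle f_0,\eta\rangle_\gamma=L\sum_{w\in W}\eta(w)$. We impose $f(w)\ge f_0(w)$ on $W$. Then (A1) holds with $f_*=f_0+e^{d/2}g$ and $\delta=1$. Since $\|f_0\|_\gamma\le L(p+1)^d$, we have $B\le m^C$.

Let $f_1$ minimize (1) among the functions that vanish on $W$. Its residual $a:=y-Ef_1$ satisfies $|a|\le|y|$, and for some numbers $\mu_w$,

$$\langle f_1,\eta\rangle=a\cdot E\eta+\sum_w\mu_w\eta(w)\qquad\forall\eta\in\mathscr H.$$

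The left side vanishes for $\eta=\chi_w$, so $|\mu_w|\le C_0^p\sqrt m\,|y|$. With probability at least $3/4$ we have $|y|\le2\sqrt m$. Then $f_0+f_1$ satisfies (4) with multipliers $L+\mu_w>0$, so it is the solution. The kernels centered on $W$ are linearly independent, hence all $(p+1)^d$ constraints are needed. □

### 4.3 A Rule That Encloses the Examples

Let $\mathscr X$ be the unit sphere, and let the inputs fill the concentric open ball of radius $R$. Theorem 1 applies for every $R>1$. Its conclusion fails for every $R\le1$, however dense the inputs are.

**Proposition 2.** *Let $d\ge2$, $n=1$, $r=0$, $\gamma=\sigma=1$, and impose $f\le0$ on the unit sphere. For any $m\ge2$ inputs in the open unit ball there is $\bar y$, with $B\le m^C$, such that with probability at least $3/4$ the reaction is spread over the whole sphere and $f^o$ is not a finite kernel expansion.*

*Proof.* Let $P_x$ be the Poisson measure of $\Delta-1$ in the unit ball, which has a positive density on the sphere. For $|w|=1$ the function $x\mapsto e^{w\cdot x}$ is annihilated by $\Delta-1$, so $e^{w\cdot x}=\int e^{w\cdot z}\,dP_x(z)$. Consequently, with $\pi_\kappa:=e^{(1-|x_\kappa|^2)/2}P_{x_\kappa}$, the function

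$$\varphi_\kappa:=g(\cdot-x_\kappa)-g*\pi_\kappa$$

vanishes on the sphere. It is therefore orthogonal to every $g*\pi_{\kappa'}$. The matrix $M:=(\varphi_{\kappa'}(x_\kappa))$ is then the Gram matrix of the $\varphi_\kappa$, and $\|\varphi_\kappa\|\le1$.

Take $\bar y:=3\sqrt m\,(I+M)\mathbf 1$, $f_*:=-e^{1/2}g$, and $\delta:=1$. Then $B\le m^C$. With probability at least $3/4$ we have $|\xi|\le2\sqrt m$, and $a:=(I+M)^{-1}y$ has positive entries.

The function $f:=\sum_\kappa a_\kappa\varphi_\kappa$ has residual $a$, so

$$\langle f-\hat f_y,\eta\rangle_\gamma=-\sum_\kappa a_\kappa\int\eta\,d\pi_\kappa .$$

Thus $f$ satisfies (5) and is the solution. Its reaction is $-\sum_\kappa a_\kappa\pi_\kappa$. Convolution with $g$ is injective on compactly supported measures, so $f$ has no finite expansion. □

## 5 Discussion

For Gaussian kernel ridge regression with noisy labels, the dimensional collapse sought in [10] occurs with high probability for any strictly feasible convex system, provided the inputs fill a region wider than the constrained one. The problem needs no tightening, discretization, or added perturbation. The worst-case number of support constraints is determined up to a constant factor, and the same quantity bounds the number of unsupervised points needed to enforce the rules.

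The results have definite limits. The exponent is the input dimension, and the constants depend on the geometry. Finite-order regularization operators, discrete labels, and bilateral constraints are not treated. Nonconvex rules are covered only when they are smooth and the target satisfies them. Finally, Proposition 2 uses a curved region. We do not know whether nonnegativity on a box that contains all the examples collapses as well.

## Appendix 1

This appendix constructs the changes of the labels used in Step 3. For power series we write

$$(F,F'):=\langle Fg,F'g\rangle=\sum_\alpha\alpha!\,F_\alpha F'_\alpha,\qquad\|F\|_*:=\|Fg\|.$$

In particular, $(Q,e^{w\cdot x})=Q(w)$ for every polynomial $Q$.

We use two classical facts about polynomials $Q$ of degree at most $D$ on a fixed ball or interval.

- Markov's inequality [15] states that $\sup|\nabla Q|\le CD^2\sup|Q|$. It implies $\sup|Q|\le CD^d\|Q\|_{L^2}$.
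- All coefficients of $Q$ are at most $C^D\sup|Q|$. This follows from the Chebyshev–Bernstein growth estimate [6], applied in each variable, and Cauchy's inequalities.

We also use $d^{-|\alpha|}|\alpha|!\le\alpha!\le|\alpha|!$.

**Lemma 1.** *Let $\rho>1$ and $\rho\mathscr X\subset\Omega$. There are $p_0$ and $c_0>0$, depending only on $\mathscr X,\Omega,\rho,r$, such that the following holds if $p\ge p_0$ and $h\le c_0p^{-2}$. The homogeneous polynomials of degree $p$ have an orthonormal basis for $(\cdot,\cdot)$, each element $P$ of which admits a function $\psi=\sum_\kappa a_\kappa g(\cdot-x_\kappa)$ with*

$$\|\psi-Pg\|\le e^{-p},\qquad|\psi|_{\mathscr X}\le e^{-p},\qquad|a|_1|\psi|_{\mathscr X}\le\rho^{-p/2}. \tag{10}$$

*Proof.* Choose finite unions of closed balls $U,U'$ with

$$\rho\mathscr X\subset\operatorname{int}U,\qquad U\subset\operatorname{int}U',\qquad U'\subset\Omega.$$

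Choose $t_0>1$ so that $t\rho\mathscr X\subset U$ and $tU\subset U'$ for $1\le t\le t_0$.

Put $k:=\lceil p/\sqrt{\log p}\rceil$. Then $C^k=e^{o(p)}$. On the other hand, $(p-k)!/p!$ and $p!/(p+k)!$ are at most $(p/2)^{-k}$ for large $p$, so

$$C^p\,\frac{(p-k)!}{p!}\to0,\qquad C^p\,\frac{p!}{(p+k)!}\to0\qquad\text{for every fixed }C. \tag{11}$$

*(a) Isolating one degree.* On univariate polynomials of degree at most $2k$, the coefficient of $t^k$ is bounded by $C^k$ times the supremum on $[1,t_0]$. It is therefore given by a signed measure on that interval of total variation at most $C^k$. Multiplying this measure by $t^{k-p}\le1$, we get a measure $\vartheta$ of total variation at most $C^k$ with

$$\int t^l\,d\vartheta(t)=\begin{cases}1,&l=p,\\0,&0<|l-p|\le k.\end{cases}$$

Let $\mathscr DQ(x):=\int Q(tx)\,d\vartheta(t)$. If $\deg Q\le p+k$ and $Q_p$ is the homogeneous part of degree $p$, then

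$$\deg(\mathscr DQ-Q_p)<p-k. \tag{12}$$

*(b) The basis.* On homogeneous polynomials of degree $p$, define the Hilbert norm

$$[P]:=\min\{\|P+Q\|_{L^2(U)}:\deg Q<p\}.$$

Take a basis that is orthonormal for $(\cdot,\cdot)$ and orthogonal for $[\,\cdot\,]$. Fix an element $P$ of it, and let $T=P+Q$ attain the minimum. The double orthogonality gives

$$|(P',P)|\le[P']/[P] \tag{13}$$

for every homogeneous $P'$ of degree $p$. The coefficients of $T$ are at most $C^p[P]$, and $[P]\le\|P\|_{L^2(U)}$. Since $\|P\|_*=1$, it follows that

$$C^{-p}\le[P]\sqrt{p!}\le C^p. \tag{14}$$

*(c) A polynomial that is small on $\mathscr X$.* Put $V(x):=\rho^{-p}(\mathscr DT)(\rho x)$. By (12), $V=P+V_0$ with $\deg V_0<p-k$. The coefficients of $V$ are at most $C^p/\sqrt{p!}$. Markov's inequality bounds the derivatives of $T$ up to order $r$ on $U$ by $Cp^C[P]$. Therefore

$$\|V_0\|_*\le C^p\sqrt{(p-k)!/p!},\qquad|V|_{\mathscr X}\le C^k\rho^{-p}[P]. \tag{15}$$

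*(d) Synthesis from the examples.* Let $\deg Q\le p+k$ and $\sup_{U'}|Q|\le1$. By (12), $[Q_p]\le\|\mathscr DQ\|_{L^2(U)}\le C^k$. So (13) gives $|(Q,P)|\le C^k/[P]$. The coefficient bounds give

$$|(Q,V_0)|\le C^p(p-k)!/\sqrt{p!},$$

which is at most $1/[P]$ for large $p$, by (11) and (14). Thus $|(Q,V)|\le C^k/[P]$.

For small $c_0$, every point of each ball that makes up $U'$ lies within $2h$ of an input in that ball. Markov's inequality then gives $\sup_{U'}|Q|\le2\max_{x_\kappa\in U'}|Q(x_\kappa)|$ for $\deg Q\le p+k$. By the Hahn–Banach theorem, there are numbers $a'_\kappa$, zero unless $x_\kappa\in U'$, with

$$(Q,V)=\sum_\kappa a'_\kappa Q(x_\kappa)\quad\text{for }\deg Q\le p+k,\qquad|a'|_1\le C^k/[P]. \tag{16}$$

By (16), the Taylor polynomial of degree $p+k$ of $\Psi:=\sum_\kappa a'_\kappa e^{x_\kappa\cdot x}$ is $V$. The remainder is

$$\Psi-V=\sum_\kappa a'_\kappa\sum_{l>p+k}\frac{(x_\kappa\cdot x)^l}{l!}.$$

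We have $\|(w\cdot x)^l/l!\|_*=|w|^l/\sqrt{l!}$ and $|a'|_1\le C^p\sqrt{p!}$. With (11) and (14), this yields, for large $p$,

$$\|\Psi-V\|_*\le C^p\sqrt{\frac{p!}{(p+k)!}},\qquad|\Psi-V|_{\mathscr X}\le\frac{C^p\sqrt{p!}}{(p+k)!}\le\rho^{-p}[P]. \tag{17}$$

Set $\psi:=\Psi g$, whose coefficients are $a_\kappa=a'_\kappa e^{|x_\kappa|^2/2}$. By (15)–(17),

$$|\psi|_{\mathscr X}\le C^k\rho^{-p}[P],\qquad|a|_1|\psi|_{\mathscr X}\le C^k\rho^{-p}.$$

Together with (14) and $C^k=e^{o(p)}$, these give the last two inequalities in (10). The first follows from (11), (15), and (17). □

## Appendix 2

This appendix bounds the number of constraints that can annihilate a space containing approximate monomials. The argument is a quantitative form of the division algorithm for power series.

**Lemma 2.** *There are $p_0$ and $A$, depending only on $d,n,r$, with the following property. Let $p\ge p_0$, and let $\mathscr T\subset\mathscr F$ be a linear subspace such that*

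$$\operatorname{dist}(x^\alpha g\,\mathbf e,\mathscr T)<p^{-A}\sqrt{\alpha!}$$

*whenever $\big||\alpha|-p\big|\le2r$ and $\mathbf e$ is a coordinate vector of $\mathbb R^n$. Then the functionals $f\mapsto u\cdot jf(w)$, with $u\in\mathbb R^J$ and $|w|\le\sqrt p$, that vanish on $\mathscr T$ span a space of dimension at most $J\binom{p+d-1}{d}$.*

*Proof.* If $f=Fg$, then $jf(w)$ and $jF(w)$ are related by an invertible linear map depending only on $w$. We may therefore regard $\mathscr T$ as a space of power series $F$, with norm $\|\cdot\|_*$, and consider the functionals $u\cdot jF(w)$.

*(a) A Banach algebra.* Let $\mathscr A$ consist of the power series with

$$\|H\|_{\mathscr A}:=\sum_\beta|H_\beta|\,b_\beta<\infty,\qquad b_\beta^2:=p^{|\beta|}\frac{\beta!}{|\beta|!}.$$

By the multinomial theorem, $|w^\beta|\le b_\beta$ for $|w|\le\sqrt p$. Evaluation at such a point is thus bounded on $\mathscr A$. For $\alpha\le\beta$,

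$$\frac{b_\alpha^2\,b_{\beta-\alpha}^2}{b_\beta^2}=\binom{|\beta|}{|\alpha|}\Big/\binom\beta\alpha .$$

Vandermonde's identity $\sum_{|\alpha|=l}\binom\beta\alpha=\binom{|\beta|}{l}$ has two consequences. First, the ratio is at least $1$, so the norm is submultiplicative. Second, every $\beta$ with $|\beta|\ge p$ admits $\alpha\le\beta$ with

$$|\alpha|=p,\qquad b_\alpha b_{\beta-\alpha}\le(p+1)^{d/2}\,b_\beta. \tag{18}$$

For $|\nu|\le r$, the Cauchy–Schwarz inequality gives

$$\|\partial^\nu F\|_{\mathscr A}\le\|F\|_*\Big(\sum_\beta\frac{(\beta+\nu)!}{\beta!}\,\frac{p^{|\beta|}}{|\beta|!}\Big)^{1/2}\le Cp^Ce^{p/2}\|F\|_*. \tag{19}$$

By Stirling's formula,

$$e^{p/2}\sqrt{\alpha!}\le Cp^{1/4}\,b_\alpha\qquad\text{if }|\alpha|=p. \tag{20}$$

*(b) Approximating all high monomials.* Give $\mathscr A^J$ the sum of the norms of the coordinates. Let $\mathscr M\subset\mathscr A^J$ consist of the finite sums of terms $H\,jF$, with $H$ a scalar polynomial and $F\in\mathscr T$.

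Fix $\alpha$ with $|\alpha|=p$, and a coordinate vector $\mathbf u$ of $\mathbb R^J$. It corresponds to a derivative $\nu$ and a task $\mathbf e$. Consider

$$\Phi(x,z):=(z-x)^\nu\sum_{\mu\le\alpha,\ |\mu|\le r}\binom\alpha\mu z^{\alpha-\mu}(x-z)^\mu=\sum_{\alpha'}H_{\alpha'}(x)\,z^{\alpha'}.$$

Only exponents with $|\alpha'-\alpha|_1\le2r$ occur. The polynomials $H_{\alpha'}$ have degree at most $2r$ and coefficients at most $Cp^r$.

Without the restriction $|\mu|\le r$, the sum over $\mu$ would equal $x^\alpha$. Hence $\Phi=x^\alpha(z-x)^\nu+O(|z-x|^{r+1})$. Taking Taylor coefficients in $z$ at $z=x$ gives the identity

$$x^\alpha\mathbf u=\sum_{\alpha'}H_{\alpha'}\;j(x^{\alpha'}\mathbf e).$$

Replace each $x^{\alpha'}\mathbf e$ by its approximation in $\mathscr T$. By (19), (20), and $\alpha'!\le Cp^{2r}\alpha!$, we obtain an element of $\mathscr M$ within $Cp^{C-A}b_\alpha$ of $x^\alpha\mathbf u$. Now multiply by $x^{\beta-\alpha}$, with $\alpha$ chosen as in (18). For large $A$ and $p_0$,

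$$\operatorname{dist}(x^\beta\mathbf u,\mathscr M)\le\tfrac12b_\beta\qquad\text{for all }|\beta|\ge p\text{ and all }\mathbf u. \tag{21}$$

*(c) Duality.* Let $\Lambda$ be a bounded functional on $\mathscr A^J$ that vanishes on $\mathscr M$ and on all $x^\beta\mathbf u$ with $|\beta|<p$. Its norm is $\sup_{\beta,\mathbf u}|\Lambda(x^\beta\mathbf u)|/b_\beta$, which is at most $\frac12\|\Lambda\|$ by (21). Hence $\Lambda=0$. The annihilator of $\mathscr M$ therefore has dimension at most $J\binom{p+d-1}{d}$.

If $F\mapsto u\cdot jF(w)$ vanishes on $\mathscr T$, then $H\mapsto u\cdot H(w)$ belongs to this annihilator. Composing with $j$ proves the lemma. □

## Appendix 3

This appendix contains the proof of Theorem 2.

*Proof.* *(a) The examples control the derivatives on $\mathscr X$.* We claim that, with probability tending to $1$,

$$|\eta|_{\mathscr X}^2\le Cm^{-3/4}\|\eta\|_\gamma^2\qquad\forall\eta\in\mathscr F. \tag{22}$$

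Put $t:=m^{-1/(4(2r+d))}$, and fix an integer $q\ge r$ with $t^{q+1-r}\le m^{-3/8}$. By Markov's inequality, a polynomial of degree at most $q$ on a ball of radius $t$ has at least half its maximum modulus on a sub-ball of radius $c_1t$, where $c_1$ depends only on $q$. By Chernoff's bound and a covering, with probability tending to $1$ every ball of radius $c_1t$ within distance $t$ of $\mathscr X$ contains at least $c_2mt^d$ inputs.

Apply these facts to the Taylor polynomial of degree $q$ of a component of $\eta$ at $x\in\mathscr X$. On the ball of radius $t$ around $x$ its error is at most $Ct^{q+1}\|\eta\|$. We get

$$|j\eta(x)|\le Ct^{-r}\big((mt^d)^{-1/2}|E\eta|+t^{q+1}\|\eta\|\big),$$

which proves (22). From now on we fix inputs that satisfy (22) and $h\le\log^{-3}m$, with $\Omega\supset\mathscr X$ chosen as in Section 4.1.

*(b) The unconstrained solution is close to the target.* Since $\langle\hat f_y-f^\dagger,\eta\rangle_\gamma=\gamma^{-1}\xi\cdot E\eta-\langle f^\dagger,\eta\rangle$, we have

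$$\mathbb E\|\hat f_y-f^\dagger\|_\gamma^2\le\|f^\dagger\|^2+\sigma^2\gamma^{-1}\operatorname{tr}\big(G(\gamma I+G)^{-1}\big).$$

Split the orthonormal expansion of the kernel at degree $l:=\lceil\log m\rceil$. This writes $G$ as a sum of two positive semidefinite matrices. The first has rank at most $Cl^d$. The second has trace at most $mC^l/l!\le C$, because the inputs are bounded. The expectation is therefore at most $C\log^dm$.

So $D(y):=m^{-1/8}\|\hat f_y-f^\dagger\|_\gamma$ is at most $1$ with probability tending to $1$. The function $D$ is convex and $C$-Lipschitz.

*(c) The solution on $\{D<3\}$.* The feasible set is weakly closed, so a global minimizer $f^o$ exists. Put $\omega:=f^o-\hat f_y$. Comparison with $f^\dagger$ gives $\|\omega\|_\gamma\le3m^{1/8}$, and (22) gives $|f^o-f^\dagger|_{\mathscr X}\le Cm^{-1/4}$.

For an active pair of $f^o$, let $\ell(\eta):=\nabla_2\phi_i(x,jf^o(x))\cdot j\eta(x)$. By compactness, for large $m$ all these functionals satisfy $\ell(\eta_0)\ge c_3>0$. As in Step 4 of Theorem 1, with $\eta_0$ in place of $f_*-f^o$, we have $\langle\omega,\eta\rangle_\gamma\ge0$ whenever all $\ell(\eta)\ge0$.

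Moreover, $\langle\omega,\eta_0\rangle_\gamma\le Cm^{5/8}$, since $\|\eta_0\|_\gamma\le C\sqrt m$. Applying the preceding statement to $\eta+\tau\eta_0/c_3$, for $\tau\ge0$, we find

$$\ell(\eta)\ge-\tau\ \text{ at all active pairs}\quad\Longrightarrow\quad\langle\omega,\eta\rangle_\gamma\ge-Cm^{5/8}\tau. \tag{23}$$

In particular, $|\langle\omega,\eta\rangle_\gamma|\le Cm^{5/8}|\eta|_{\mathscr X}$, which replaces (6).

Let $\tilde f$ be a global minimizer for labels $\tilde y$ with $D(\tilde y)<3$, and put $\tilde\omega:=\tilde f-\hat f_{\tilde y}$. Feasibility and Taylor's formula give $\ell(\tilde f-f^o)\ge-C|\tilde f-f^o|^2_{\mathscr X}$. We use (23), exchange the two solutions, and add:

$$\langle\tilde\omega-\omega,\tilde f-f^o\rangle_\gamma\le Cm^{5/8}|\tilde f-f^o|^2_{\mathscr X}. \tag{24}$$

By (22), the right side is at most $\frac14\|\tilde f-f^o\|_\gamma^2$ for large $m$. Hence $\frac34\|\tilde f-f^o\|_\gamma\le\|\hat f_{\tilde y}-\hat f_y\|_\gamma$. The minimizer is therefore unique and Lipschitz on $\{D<3\}$. At its points of differentiability every active $\ell$ vanishes on $\mathscr T_y$, for the same reason as in (7).

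*(d) Conclusion.* Take $a,\psi,v,\zeta$ as in Step 2 of Theorem 1. Differentiating (24) gives

$$\langle\dot\omega,\dot\omega+\psi\rangle_\gamma\le Cm^{5/8}|\dot\omega+\psi|_{\mathscr X}^2.$$

By (22), for large $m$,

$$\tfrac12\|\dot\omega\|_\gamma^2\le-\partial_v\zeta+Cm^{5/8}|\psi|^2_{\mathscr X}.$$

We multiply by the Lipschitz cutoff $\chi:=\min\{1,(2-D)_+\}$ and integrate by parts against the Gaussian density. Using $|\zeta|\le Cm^{5/8}|\psi|_{\mathscr X}$ and $|v|\le Cm|a|_1$, we obtain

$$\mathbb E\big[\chi\operatorname{dist}(\psi,\mathscr T_y)^2\big]\le Cm^2\big(|a|_1|\psi|_{\mathscr X}+|\psi|_{\mathscr X}^2\big).$$

For the functions of Lemma 1, both terms in parentheses are exponentially small in $p$. Steps 3 and 4 of Theorem 1 now apply on $\{D\le1\}$, with $p=\lceil C_1\log m\rceil$, with the nonzero functionals $\ell$ as the active constraints, and with $\eta_0$ in place of $f_*-f^o$. □
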